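# Corner weights control the breakdown of the KPZ lower tail in high-temperature lattice polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower tail of the narrow wedge KPZ equation has an explicit rate function $\Phi_-$ at speed $t^2$. We determine how far this formula extends to point-to-point lattice polymers that are not exactly solvable. The weights are i.i.d. with an exponential moment, the inverse temperature $\beta$ tends to zero, and the length $n$ is arbitrary subject to $t=2\beta^4n\to\infty$. If Chernoff's bound is logarithmically sharp for the left tail of the weights, every subsequential rate function is the infimal convolution of $\Phi_-$ with an explicit cost for lowering the two corners of the lattice. For Gaussian weights, the rate function is $\Phi_-$ if and only if $\beta^2\log n\to0$, and at the threshold the deep-tail exponent $5/2$ becomes $2$. For left tails $e^{-\kappa x^\alpha}$ with $1\le\alpha<2$, the threshold is $t\asymp\beta^{-\alpha/(2-\alpha)}$. For $\alpha=1$, the rate function at the threshold has a second-order transition.

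---

The Kardar–Parisi–Zhang (KPZ) equation [1] is the continuum model for one-dimensional random growth and for directed polymers at high temperature. Much of the value of its exact solutions lies in what they predict for discrete systems that cannot be solved. Rare-event simulations of the KPZ tails, for instance, are run on lattice polymers [2]. This Letter asks over what range of lengths such a polymer really has the lower tail of the KPZ equation.

We write the equation as $\partial_th=\partial_x^2h+(\partial_xh)^2+\xi$, where $\xi$ is white noise with covariance $2\delta(t-t')\delta(x-x')$. For narrow wedge data and $z<0$,

$$\lim_{t\to\infty}t^{-2}\log\mathbb P\big(h(t,0)+\tfrac t{12}\le zt\big)=-\Phi_-(z),\tag{1}$$

$$\Phi_-(z)=\frac4{15\pi^6}\big[(1-\pi^2z)^{5/2}-1\big]+\frac{2z}{3\pi^4}-\frac{z^2}{2\pi^2}.$$

We set $\Phi_-=0$ on $[0,\infty)$, so that (1) holds for all $z$. The function crosses over from $|z|^3/12$ near the origin to $\frac4{15\pi}|z|^{5/2}$ at infinity. It was predicted by Sasorov, Meerson and Prolhac [3]. Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai [4] derived it from the electrostatics of the Airy point process, and proposed such formulas as benchmarks for simulations. Proofs are due to Tsai [5] and to Cafasso and Claeys [6], and finite-time bounds to Corwin and Ghosal [7].

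Less is known on the lattice. Alberts, Khanin and Quastel [8] proved convergence to the KPZ equation when $t=2\beta^4n$ is fixed. For $t\to\infty$, Nakashima [9] identified the high-temperature free energy, and Ransford [10] obtained Tracy–Widom fluctuations in a polynomial range of lengths. These results concern typical behavior. Explicit lower-tail rate functions are available for solvable models, for example in [11]. For general weights at fixed $\beta$, Ben-Ari [12] and Cranston, Gauthier and Mountford [13] found the lower-tail cost up to multiplicative constants. Its order is $n^2$ for very light left tails, $n^2/\log n$ for Gaussian weights, and smaller for heavier tails. So (1) must eventually fail even for Gaussian weights. These works do not say when it fails, whether it holds until then, or what replaces it.

Here we (i) prove a lower-tail large deviation formula for general weights, with no restriction on the relative size of $t$ and $1/\beta$, and (ii) use it to locate the breakdown of $\Phi_-$ and to compute the rate functions that appear there.

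**Corner cost and large deviation rate function.** Let $\omega_{k,x}$ be i.i.d. with mean $0$ and variance $1$. Assume that $\lambda(h)=\log\mathbb Ee^{h\omega}$ is finite near $h=0$. For even $n$, put

$$Z_n=\binom n{n/2}^{-1}\sum_\pi\exp\sum_{k=0}^n\big(\beta\omega_{k,\pi_k}-\lambda(\beta)\big),\qquad t=2\beta^4n,\qquad H_n=\log Z_n+\frac t{12}.$$

The sum is over simple random walk paths with $\pi_0=\pi_n=0$. Row $k$ contains $d_k=\min(k,n-k)+1$ accessible sites. Define

$$\psi_n(p)=\frac1{t^2}\sum_{k=0}^nd_k\,\lambda\Big(-\frac{p\beta t}{d_k}\Big)\in[0,\infty],\qquad p\ge0.\tag{2}$$

These functions are convex and nondecreasing, so they converge pointwise along subsequences. We call the left tail *regular* if $\omega$ is unbounded below and

$$-\log\mathbb P(\omega\le-x)\sim I(x):=\sup_{h\ge0}\,[hx-\lambda(-h)]\qquad(x\to\infty).$$

**Theorem 1.** *Let $\beta\to0$ and $t\to\infty$ along a sequence on which $\psi_n\to\psi$ pointwise. Put $\psi^*(a)=\sup_{p\ge0}[pa-\psi(p)]$ and*

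$$\Phi_\psi(z)=\min_{0\le a\le|z|}\big[\Phi_-(z+a)+\psi^*(a)\big].\tag{3}$$

*Then, for every $z<0$,*

$$-\Phi_-(z)\le\liminf\frac{\log\mathbb P(H_n\le zt)}{t^2}\le\limsup\frac{\log\mathbb P(H_n\le zt)}{t^2}\le-\Phi_\psi(z).$$

*If the left tail is regular, the limit exists and equals $-\Phi_\psi(z)$.*

By convexity, the minimum in (3) is attained at $a=0$ exactly when $\psi^*(a)\ge|\Phi_-'(z)|a$ for all $a\ge0$. For regular tails this gives a criterion: *the KPZ formula is correct at $z$ if and only if $\psi(p)=0$ for all $p<|\Phi_-'(z)|$.*

**Gaussian, Weibull and exponential weights.**

**Corollary 2.** *Let $\beta\to0$ and $t\to\infty$. In each case below, assume that $\theta\in[0,\infty]$ exists. Then $-t^{-2}\log\mathbb P(H_n\le zt)$ converges for every $z<0$. The limit is $\Phi_-(z)$ if $\theta=0$ and is $0$ if $\theta=\infty$. Otherwise it is (3), with $\psi^*$ as shown.*

| Weights | $\theta$ | $\psi^*(a)$ |
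|---|---|---|
| standard Gaussian | $\lim\beta^2\log n$ | $a^2/(4\theta)$ |
| $-\log\mathbb P(\omega\le-x)\sim\kappa x^\alpha$, $1<\alpha<2$ | $\lim\beta^\alpha t^{2-\alpha}$ | $\frac\kappa\theta\big[2\zeta(\frac1{\alpha-1})\big]^{1-\alpha}a^\alpha$ |
| $-\log\mathbb P(\omega\le-x)\sim\kappa x$ | $\lim\beta t$ | $\kappa a/\theta$ |

*Proof.* The Gaussian tail is regular, and $\psi_n(p)=p^2\beta^2(\log n+O(1))$.

In the second case, let $\kappa'h^{\alpha'}$ be the Legendre transform of $\kappa x^\alpha$, so that $\alpha'=\alpha/(\alpha-1)>2$. Laplace's method gives $|\lambda(-h)-\kappa'h^{\alpha'}|\le\varepsilon h^{\alpha'}+C_\varepsilon h^2$ for all $h\ge0$ and $\varepsilon>0$. This implies regularity. If $\theta<\infty$, then $\beta^2\log n\to0$, and (2) gives $\psi(p)=2\zeta(\alpha'-1)\theta^{1/(\alpha-1)}\kappa'p^{\alpha'}$. If $\theta=\infty$, the term $k=0$ already diverges.

In the third case, $\lambda(-h)$ is finite for $h<\kappa$ and infinite for $h>\kappa$. Hence $I(x)\sim\kappa x$. Also $\psi(p)=0$ for $p\theta<\kappa$ and $\psi(p)=\infty$ for $p\theta>\kappa$. A subsequential value at $p\theta=\kappa$ does not affect $\psi^*$. ∎

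For Gaussian weights, $\Phi_-$ therefore survives exactly up to lengths $n=e^{o(1/\beta^2)}$. At the threshold, the rate function has the parametric form

$$z=y-2\theta P,\quad\Phi_\psi=\Phi_-(y)+\theta P^2,\quad y=\frac{1-q^2}{\pi^2},\quad P=\frac{(q-1)^2(2q+1)}{3\pi^4},\quad q\ge1.$$

It still behaves as $|z|^3/12$ near $0$, but as $z^2/(4\theta)$ at infinity.

For exponential tails the threshold is $n\asymp\beta^{-5}$. There the rate function equals $\Phi_-$ down to the point where $|\Phi_-'|=\kappa/\theta$, and follows the tangent line beyond it.

**Comparison with the continuum.** The second term of (3) comes from the row averages of the weights near the two endpoints. The main work is to show that the rest of the lattice contributes exactly $\Phi_-$.

The convergence in [8] couples the lattice and the continuum on each unit cell. On events of probability $e^{-ct^2}$, however, the coupling can fail on a positive fraction of the $t^2$ relevant cells. A single line of failed cells can change the free energy by order $t$.

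We enlarge the failed cells to a set $S$ by means of a maximal function. In one model we suppress the paths that visit $S$ often, by a change of measure similar to that of [14]. In the other we reroute the remaining paths wherever they meet $S$. The $5/2$ tail of [7] bounds the total cost of suppression over all scales, so some scale is cheap. This choice of scale follows the idea of Lipschitz truncation in the calculus of variations [15]. The result is a comparison in both directions that is uniform in $t$ (Proposition 5).

**Extensions and Summary.** For high-temperature polymers whose weights have an exponential moment and a regular left tail, the law of the weights enters the lower tail only through (2). Formula (3) gives both the range of validity of the Coulomb-gas rate function and its replacement at the edge of that range. We do not treat fixed $\beta$ or tails heavier than exponential. For irregular tails we prove only the bounds in Theorem 1, which coincide when $\psi\equiv0$. Beyond the thresholds we show only that the rate at speed $t^2$ vanishes.

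---

# Supplementary Material

## A) Estimates on a single time slab

### A.1) Notation and inputs

Constants $c,C$ may depend on the law of $\omega$. We use the parameters

$$\varepsilon\in(0,\tfrac1{10}),\qquad B=2^{5J},\qquad\delta=B^{-28},\qquad W=B^7,\qquad\eta=\varepsilon B^{-2}.$$

We first fix $\varepsilon$ and then take the integer $J$ large. Finally $\beta$ is small and an integer $T$ is large, with no relation between the two.

*Continuum model.* Let $Z(s,x;s',x')$ be the propagator of $\partial_tZ=\partial_x^2Z+\xi Z$. It can be restricted to any measurable set of paths. To do so, replace $\xi$ by its averages on dyadic squares in the Wick-ordered Feynman–Kac formula, and take the $L^2$ limit of the resulting martingale. Restricted propagators are limits of increasing functions of independent Gaussians. Hence the Harris–FKG inequality applies to them, as it does on the lattice.

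Put $g(x)=(4\pi)^{-1/2}e^{-x^2/4}$ and $\mathcal Z(x,y)=Z(0,x;1,y)/g(y-x)$. The law of $\mathcal Z$ is invariant under separate shifts of $x$ and $y$, and under their exchange. Besides (1), which is [5, Theorem 1.1], we use two published estimates. For large $u$ and $|y-y'|\le\delta$,

$$\mathbb P\big(\log\mathcal Z(0,0)\le-u\big)\le e^{-cu^{5/2}},\tag{4}$$

$$\mathbb P\big(|\log\mathcal Z(0,y)-\log\mathcal Z(0,y')|\ge u\sqrt\delta\,\big)\le e^{-cu^{3/2}}.\tag{5}$$

These are [7, Theorem 1.1] and [16, Theorem 1.3] at a fixed time.

*Lattice model.* Let $\ell$ be the multiple of $2/\delta$ nearest to $1/(2\beta^2)$, and let $N=2\ell^2$. Place the site $(k,x)$ at $(k/N,x/\ell)$, so that $n/N=(1+o(1))t$.

Between even rows, let $Z(s,x;s',x')$ be $\ell/2$ times the sum over paths of the walk probability multiplied by $\prod_i(1+\chi_i)$. Here $\chi_i=e^{\beta\omega_i-\lambda(\beta)}-1$, and $i$ runs over the visited sites after the starting row. Extended as step functions of $x$ and $x'$, these kernels compose by integration.

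In both models, $K^w(x,y)$ denotes a unit-time propagator restricted to paths within distance $w$ of their chord. We omit $w$ when it is infinite.

Let $\mathcal L$ be the number of sites shared by two independent paths. For bridges of $n'$ steps with mean slope at most $1/2$ in absolute value,

$$E^{\otimes2}e^{a\mathcal L/\sqrt{n'}}\le C_a.\tag{6}$$

Indeed, each half of the bridge has bounded density with respect to a walk with the same drift, and two such walks meet at step $k$ with probability at most $Ck^{-1/2}$. It follows that, in both models,

$$\|K(x,y)\|_{L^2(\mathbb P)}\le Ce^{C|x-y|}g(x-y).\tag{7}$$

For lattice slopes up to $1/2$, use (6) and Stirling's formula. For larger slopes, use Hoeffding's inequality and $\beta^2\mathcal L\le C\ell\le C|x-y|$.

*Coupling.* The two noises can be coupled, independently and identically over unit squares, so that each lattice $K^w(x,y)$ converges in $L^2$ to its continuum version as $\beta\to0$. This follows from the chaos expansion in the proof of [8, Theorem 2.2], as follows.

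By the central limit theorem and Skorokhod's representation, the sums $(2/\ell)\sum\chi_i$ over the dyadic subsquares of a unit square can be made to converge to the integrals of $\xi$. The convergence holds in every $L^p$, since all moments stay bounded. The restricted chaos kernels converge almost everywhere, by the local limit theorem and the invariance principle for bridges. They are dominated by the unrestricted kernels, which converge in $L^2$ with uniformly summable norms [8]. Approximating the kernels by dyadic step functions that vanish near the diagonals proves the claim. The same argument applies to any fixed duration.

### A.2) Negative moments

For Gaussian weights, bounds of the following type are known [17]. The proof below needs no concentration assumption.

**Lemma 3.** *Let $\nu$ be a probability measure on finitely many lattice paths, and let $U=\int\nu(d\pi)\prod_{i\in\pi}(1+\chi_i)$. For $1\le r\le c/\beta$,*

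$$\mathbb EU^{-r}\le\big(E^{\nu\otimes\nu}e^{Cr\beta^2\mathcal L}\big)^{r/2}.$$

*Proof.* Independently keep each $\chi_i$ with probability $s$, and otherwise replace it by $0$. Let $U_s$ be the resulting partition function, and $\mu_i$ the polymer probability of visiting $i$. Write $U^{(i)}$ and $\mu^{(i)}$ for the values of $U_s$ and $\mu_i$ when $\chi_i$ is set to $0$. Then

$$\begin{aligned}\partial_s\mathbb EU_s^{-r}&=\sum_i\mathbb E\Big[(U^{(i)})^{-r}\big((1+\mu^{(i)}\chi_i)^{-r}-1\big)\Big]\\&\le Cr^2\beta^2\sum_i\mathbb E\big[(U^{(i)})^{-r}(\mu^{(i)})^2\big]\le C_1r^2\beta^2\,\mathbb E\Big[U_s^{-r}\sum_i\mu_i^2\Big].\end{aligned}$$

The first inequality is Taylor's formula, with $\mathbb E\chi=0$ and $\mathbb E[\chi^2\max(1,(1+\chi)^{-r-2})]\le C\beta^2$. For the second, restoring $\chi_i$ changes $U_s^{-r}\mu_i^2$ by a bounded factor on the event $|\omega_i|\le2$, which has probability at least $3/4$.

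Let $V$ be the partition function of two paths in the same environment, with the extra factor $e^{\gamma\mathcal L}$. Jensen's inequality gives $\gamma\sum_i\mu_i^2\le\log V-2\log U_s$. FKG gives $\mathbb E[U_s^{-r}\log V]\le\mathbb E[U_s^{-r}]\log\mathbb EV$. Thus $\varphi(s,r)=\log\mathbb EU_s^{-r}$ satisfies

$$\partial_s\varphi\le\frac{C_1r^2\beta^2}\gamma\Big(\log E^{\nu\otimes\nu}e^{(\gamma+C\beta^2)\mathcal L}+2\partial_r\varphi\Big).$$

Follow the line $r=(2-s)r_0$, with $\gamma=2C_1r^2\beta^2/r_0\le8C_1r_0\beta^2$. The terms $\partial_r\varphi$ cancel in the total derivative. Integrating from $\varphi(0,2r_0)=0$ gives the claim for $r_0$. ∎

Consider a segment of duration $\sigma\le1$ and displacement at most $v\sqrt\sigma$. Let $\tilde Z$ be $\sqrt\sigma$ times the propagator restricted to within $\sqrt\sigma$ of the segment. For $a\ge1$,

$$\mathbb E\tilde Z^{-r}\le C_{v,a}^{\,r}\qquad\text{whenever }0\le r\sqrt\sigma\le a.\tag{8}$$

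On the lattice we also require that $r\le c/\beta$ and that some path joins the endpoints. It does not matter whether the weights in the end rows are counted.

To prove (8), note that $\mathbb E\tilde Z\ge c_v$. Apply Lemma 3 and (6) to the bridge conditioned to stay in the tube. (Slopes above $1/2$ occur only for boundedly many steps.) Jensen's inequality covers $r<1$, and Fatou's lemma gives the continuum case.

### A.3) Edge weights

A *vertex* $(i,x)\in\mathbb Z\times\delta\mathbb Z$ stands for $\{i\}\times[x,x+\delta)$. An *edge* $e$ joins $(i,x)$ to $(i+1,x+v)$. It is *short* if its slope satisfies $|v|\le2B$.

Let $K^w_+(e)$ and $K^w_-(e)$ be $\delta$ times the quadratic and the geometric mean, respectively, of $K^w$ over the two intervals. Define the deficit

$$f^w(e)=\max\Big(0,\ \log\frac{\delta g(v)}{K^w_-(e)}\Big).$$

It decreases with $w$. Under the coupling, $K^w_\pm(e)$ converge in probability, since (7) and (8) give uniform integrability.

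From now on, models 1 and 2 are the lattice and the continuum, in either order. A short edge is *mismatched* if $K_+^W(e)$ in model 2 exceeds $e^\varepsilon K_-^W(e)$ in model 1.

**Lemma 4.** *Let $e$ be short and $\beta$ sufficiently small, depending on the other parameters.*

*(a) For each fixed $w\ge w_0$, in either model, $\mathbb P(f^w(e)\ge3w^2)\le e^{-cw^5}$. Here $c$ and $w_0$ are absolute constants.*

*(b) The edge $e$ is mismatched with probability at most $e^{-\varepsilon B^{14}/4}$.*

*Proof.* By the convergence just noted, it suffices to work in the continuum. Put $\mathcal Z^w=K^w/g$. The reflection principle gives $\mathbb E(\mathcal Z-\mathcal Z^w)\le2e^{-w^2}$.

(a) Let $D(u)=\mathbb P(\log\mathcal Z^w\le u)$. By FKG, Markov's inequality and (4),

$$\tfrac12D(-w^2)\le\mathbb P(\mathcal Z\le5e^{-w^2})\le e^{-cw^5}.$$

The variable $\log\mathcal Z^w$ is a limit of convex functions of Gaussian vectors. So $D$ is log-concave, by Prékopa's theorem. Since $D(1)\ge1/2$, we get $D(-u)\le e^{-2mu}$ for all $u\ge w^2$, with $m=c'w^3$. Hence $\mathbb Ee^{m(-\log\mathcal Z^w-w^2)_+}\le2$. Averaging over the endpoints by Jensen's inequality gives $\mathbb Ee^{m(f^w-w^2-1)}\le2$, and (a) follows.

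(b) We bound $\log(K_+^W/K_-^W)$ by $\log(K_+/K_-)+\log(K_-/K_-^W)$.

Let $X$ and $X'$ be the values of $\log\mathcal Z$ at two independent uniform pairs of endpoints. Then

$$\log(K_+/K_-)\le CB\delta+\tfrac12\log\operatorname{avg}e^{2(X-X')}.$$

By (5), $\mathbb Ee^{(X-X')/\sqrt\delta}\le C$. By Jensen's and Markov's inequalities, the last term exceeds $\varepsilon/3$ with probability at most $Ce^{-\varepsilon B^{14}/3}$.

Next, the inequality $\log(1+x)\le\sqrt x$, Cauchy–Schwarz and (8) give $\mathbb E\log(K_-/K_-^W)\le Ce^{-W^2/2}$. Markov's inequality completes the proof. ∎

## B) Details on comparing the two models

In model 2 we consider

$$Y=\iint_{|x|,|x'|\le\eta T}Z(0,x;T,x')\,dx\,dx'.$$

In model 1 we consider a slightly longer polymer, from $(-L,0)$ to $(T+L',0)$, where $L,L'\in[3\eta T,5\eta T]$. If model 1 is the continuum, let $G$ be the logarithm of its propagator.

If model 1 is the lattice, we first remove the corners. Put $m_j=\lfloor\varepsilon T/(j+1)^2\rfloor$. Let $j_*$ be the largest $j$ with $m_j\ge1$ and $4^{-j}B^{-2}N\ge n_0$, where $n_0$ is a large absolute constant. (In the continuum, $j_*$ is defined by the first condition alone.) Put $k_*=2\lfloor m_{j_*}/2\rfloor$. Since $j_*\to\infty$, we have $k_*=o(T)$.

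Take the two rows at distance $k_*$ from the ends, and omit their weights. Let $G$ be the average of $\log Z$ between these rows, over the $k_*+1$ accessible sites in each.

**Proposition 5.** *Fix $y_0,M\ge1$. There is $C=C(y_0)$ such that, with parameters chosen in the order of A.1, for all $y\ge-y_0$,*

$$\mathbb P(G\le yT)\le e^{C\varepsilon T^2}\,\mathbb P\big(\log Y\le(y+C\varepsilon)T\big)+e^{-MT^2}.$$

In this section, unsubscripted constants may depend on $y_0$, but not on $\varepsilon$, $M$ or $J$.

### B.1) Finding a cheap exceptional set

Let $\Omega=[-T,2T]\times[-C_0T,C_0T]$, where $C_0=C_0(y_0)\ge10$ is fixed in B.2. A *block of level $k$* is a set $\{i\}\times[l2^k,(l+1)2^k)$ with $i,l\in\mathbb Z$. We count only blocks that meet $\Omega$.

A pair $(R,S)$ is *admissible* if $R=2^k$ with $4J\le k<5J$, and $S$ consists of at most $\varepsilon T^2/R^5$ blocks of level $k$. Then $B^{4/5}\le R\le B$. There are at most $e^{\varepsilon T^2}$ admissible pairs.

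For a block $b$ of width $R$, let $F(b)$ be the largest deficit $f(e)$, in model 1, among edges starting in $b$ with $|v|\le2R$. Set $F=0$ on blocks that miss $\Omega$. Identify these blocks with $\mathbb Z^2$, and let $\mathsf MF$ be the centered Hardy–Littlewood maximal function over squares.

**Lemma 6.** *Outside an event of probability $3e^{-(M+1)T^2}$, there is an admissible pair $(R,S)$ with the following property. Every block $b\notin S$ of width $R$ has $\mathsf MF(b)\le6\varepsilon^2R^2$, and no mismatched edge starts in $b$.*

*Proof.* We prove three bounds, each failing with probability at most $e^{-(M+1)T^2}$.

*Mismatches.* By Lemma 4(b), a unit interval starts a mismatched edge with probability at most $e^{-\varepsilon B^{14}/5}$. These events split into $5W$ independent families. Let $X$ count those within distance $B$ of $\Omega$. Hölder's inequality gives $\mathbb Ee^{\varepsilon B^7X/25}\le e^{CT^2}$. The first bound is therefore

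$$X\le B^{-6}T^2.\tag{9}$$

*Very large deficits.* Put $u_k=3\varepsilon^24^k$. By (8) and Jensen's inequality, $\mathbb Ee^{rf^1(e)}\le C_{B,r}$ for short $e$, fixed $r$ and small $\beta$. Hence $\mathbb E\exp(rf^1\mathbf 1_{f^1>u})\to1$ as $u\to\infty$, uniformly in small $\beta$. The variables $f^1(e)$ split into a number of independent families that depends only on $B$. So Hölder's inequality provides a level $\bar k\ge5J$, independent of $\beta$ and $T$, for which the second bound holds:

$$\sum_ef(e)\mathbf 1_{f(e)>u_{\bar k}}\le B^{-4}T^2.\tag{10}$$

The sum is over short edges starting within distance $B$ of $\Omega$.

*Intermediate deficits.* For $4J\le k\le\bar k$, call a block of level $k$ *deep* if it starts a short edge with $|v|\le2^{k+1}$ and $f^{\varepsilon2^k}(e)\ge u_k$. This event depends only on the noise in the following unit of time, on the concentric interval of length $7\cdot2^k$. By Lemma 4(a) and a union bound, its probability is at most $e^{-2c_132^k}$, where $c_1=c\varepsilon^5$.

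Let $D_k$ count the deep blocks of level $k$, and give each the weight $32^k$. Go through the deep blocks in decreasing order of level. Keep a block if its region of dependence is disjoint from those already kept. A kept block of level $k$ excludes at most $C2^{k-k'}$ blocks of each level $k'\le k$, of total weight at most $C32^k$. So the kept blocks carry a fixed fraction of the weight. Summing over families with disjoint regions gives

$$\mathbb P\Big(\sum_k32^kD_k\ge x\Big)\le e^{-c_1x/C}\prod_b\big(1+e^{-c_132^{k(b)}}\big)\le e^{-c_1x/C+CT^2}.$$

The third bound is therefore

$$\sum_k32^kD_k\le C_{\varepsilon,M}T^2,\tag{11}$$

with a constant that does not depend on $J$.

*Choice of scale.* For $R=2^k$, let $S_k$ consist of the blocks that violate the conclusion of the lemma. The weak maximal inequality gives

$$\#\{\mathsf MF>2u_k\}\le\frac C{u_k}\sum_bF(b)\mathbf 1_{F(b)>u_k}.$$

If $u_{k'}<F(b)\le u_{k'+1}$ with $k\le k'\le\bar k$, then $b$ lies in a deep block of level $k'$. Each such block contains $2^{k'-k}$ blocks of level $k$. With (9) and (10), this yields

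$$R^5\,\#S_k\le C\sum_{k'\ge k}4^{k-k'}32^{k'}D_{k'}+C\varepsilon^{-2}B^{-1}T^2.$$

Average over the $J$ values of $k$ and use (11). For some $k$, the right side is at most $(CC_{\varepsilon,M}/J+C\varepsilon^{-2}/B)T^2$. This is at most $\varepsilon T^2$ for large $J$. ∎

### B.2) Suppressing paths in model 2

Fix a deterministic admissible pair. By (7), we can choose

$$\bar K(e)=B^{60}e^{C|v|}\,\delta g(v)$$

so that $\mathbb P(K_+(e)>\bar K(e))\le CB^{-60}e^{-|v|}$ for every edge.

A *skeleton* is a sequence of edges $e_0,\dots,e_{T-1}$ through vertices $(i,x_i)$, with slopes $v_i$, together with a set $\mathcal I\subset\{0,\dots,T-1\}$, such that

$$|x_0|,|x_T|\le\eta T+1,\qquad\sum v_i^2\le3C_0T,\qquad|\mathcal I|\le C_0T/R^2.$$

We also require $\mathcal I$ to contain every $i<T$ with $(i,x_i)\in S$. Define

$$\hat Y_S=\sum_{\text{skeletons}}\ \prod_{i\in\mathcal I}\bar K(e_i)\prod_{i\notin\mathcal I}\min\big(K_+^W(e_i),\bar K(e_i)\big).$$

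This is an increasing function of the noise of model 2.

**Lemma 7.** *For $y\ge-y_0$, $\ \mathbb P(\hat Y_S\le e^{yT})\le e^{C\varepsilon T^2}\,\mathbb P(Y\le2e^{yT})$.*

*Proof.* For a path $X$, let $\rho_i=\max_{i\le s\le i+1}|X_s-X_i|$ and

$$\mathcal E=\sum_{i<T}\big(\rho_i^2+R^2\mathbf 1_{(i,X_i)\in S}\big).$$

Let $Y'$ be the contribution to $Y$ of the paths with $\mathcal E>C_0T$. Every other path defines a skeleton, with $\mathcal I=\{i:\rho_i>R\text{ or }(i,X_i)\in S\}$. In the slabs $i\notin\mathcal I$, it stays within $2R\le W$ of its chord.

Let $E_1$ be the event that $K_+(e)\le\bar K(e)$ for all edges starting in $\Omega$. Since $K_+$ is a Hilbert–Schmidt norm, Cauchy–Schwarz gives $Y\le\hat Y_S+Y'$ on $E_1$. By FKG,

$$\mathbb P(E_1)\ge\exp(-C\delta^{-2}B^{-60}T^2)\ge e^{-\varepsilon T^2}.$$

Now let $E_2=\{Y'\le e^{-y_0T}\}$. Form $S^+$ by widening each block of $S$ by $R$ on both sides and extending it over the following unit of time. Let $\mathbb Q$ be the following change of measure on $S^+$:

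- In the continuum, shift $\xi$ by $-R^2$.
- On the lattice, tilt each weight by $e^{-h\omega}$, with $h=2R^2/(\beta N)$. Then $\mathbb E_{\mathbb Q}(1+\chi)\le e^{-\beta h/2}=e^{-R^2/N}$.

In both cases the relative entropy is at most $CR^4$ per unit area, and hence at most $C\varepsilon T^2$ in total.

Under $\mathbb Q$, the mean weight of a path is at most $e^{-R^2\tau}$, where $\tau$ is its time in $S^+$. Also $\mathcal E\le2\sum\rho_i^2+R^2\tau$. For the free path, the $\rho_i$ are independent with uniformly Gaussian tails. Therefore $\mathbb E_{\mathbb Q}Y'\le e^{(C-cC_0)T}$, where $c$ and $C$ are absolute.

Choose $C_0$ so that this is at most $\frac12e^{-y_0T}$. Then $\mathbb Q(E_2)\ge1/2$, and the entropy inequality gives $\mathbb P(E_2)\ge e^{-C\varepsilon T^2}$. The lemma follows from FKG applied to $E_1$, $E_2$ and $\{\hat Y_S\le e^{yT}\}$. ∎

### B.3) Rerouting paths in model 1

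**Lemma 8.** *Suppose $(R,S)$ has the property in Lemma 6. Let $q=(-s,x)$ and $q'=(T+s',x')$ be vertices outside $S$, with $s,s'\in[\eta T,2\eta T]$ and $|x|,|x'|\le\varepsilon T/B$. Then the average of $\log Z$ in model 1, over endpoints in $q$ and $q'$, is at least $\log\hat Y_S-C\varepsilon T$.*

*Proof.* Extend a skeleton by straight segments to $q$ and $q'$. This adds at most $4T/R^2$ steps, and adds at most $C\varepsilon T$ to $\sum v_i^2$.

Call a time $i$ *good* if $0\le i<T$, $i\notin\mathcal I$, and $|x_{i'}-x_i|\le R|i'-i|$ for all $i'$. By the maximal inequality in $\ell^2$, all but $CT/R^2$ times are good. The *anchors* are the vertices at good times, together with $q$ and $q'$. They all lie outside $S$. We construct a new edge path through the anchors.

If two anchors are adjacent in time, keep the edge between them. It is short and not mismatched. Its factor in $\hat Y_S$ is therefore at most $e^\varepsilon$ times its weight $K_-$ in model 1.

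Otherwise, consecutive anchor times $a<b$ bound a *gap*. The gaps have total length at most $CT/R^2$. At least one end of each gap is good, so its mean slope satisfies $|\bar v|\le R$. Replace the path in the gap by the mesh points $x_i'$ nearest to

$$x_a+\bar v(i-a)+u\min(i-a,\,b-i),\qquad|u|\le\varepsilon R.$$

The new path stays in $\Omega$. Its slopes satisfy $|v_i'|\le2R$. Since the differences $v_i'-\bar v$ sum to zero,

$$\sum v_i'^2\le\sum v_i^2+4\varepsilon^2R^2(b-a).$$

Choose $u$ uniformly at random. At time distance $l\ge1$ from the nearer anchor, $x_i'$ lies within $3l$ blocks of that anchor. It hits any given block with probability at most $1/(\varepsilon l)$. Summing over dyadic ranges of $l$, and using $\mathsf MF\le6\varepsilon^2R^2$ at both anchors, we get

$$\operatorname{avg}_u\sum_{a\le i<b}f(e_i')\le C\varepsilon^{-1}(b-a)\,\varepsilon^2R^2.$$

Hence, for some $u$,

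$$\sum_{a\le i<b}\log K_-(e_i')\ge\sum_{a\le i<b}\log\big(\delta g(v_i)\big)-C\varepsilon R^2(b-a).$$

Now compare $\delta g(v_i)$ with $\bar K(e_i)$ for the original steps, and with $1$ for the added steps. The sum of $|v_i|$ over all gaps is at most $CT/R$, by Cauchy–Schwarz. So the logarithm of the skeleton's term in $\hat Y_S$ exceeds $\sum\log K_-(e_i')$ by at most

$$C\varepsilon T+CTR^{-2}\log B+CT/R\le C\varepsilon T.$$

The skeleton can be recovered from the new path, the times that are not good, the set $\mathcal I$, and the old slopes in the gaps. Those slopes are at most $CT/R^2$ multiples of $\delta$, of total size at most $CT$. So each new path arises from at most $\exp(CTR^{-2}\log B)\le e^{\varepsilon T}$ skeletons. Thus

$$\sum_{\text{edge paths }q\to q'}\ \prod K_-(e)\ge e^{-C\varepsilon T}\hat Y_S.$$

Finally, split $Z$ according to the edge path that a polymer path follows. By Jensen's inequality, the geometric mean of each part, over the endpoints, is at least $\prod K_-(e)$. Geometric means are superadditive, which proves the lemma. ∎

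### B.4) Leaving the endpoints

**Lemma 9.** *Fix an integer $s\in[\eta T,2\eta T]$ and a set $U\subset[-\varepsilon T/B,\varepsilon T/B]$ of measure at least $\varepsilon T/B$. Let $\Theta$ be the average of $\log Z$ in model 1, from the starting points of $G$ to $\{-s\}\times U$. Then*

$$\mathbb P(\Theta\le-C\varepsilon T)\le e^{-(M+1)T^2}.$$

*The same holds at the other end, with time reversed.*

*Proof.* Divide the time interval into consecutive stages $j=j_*,j_*-1,\dots,0$. For $j\ge1$, stage $j$ consists of $m_j$ slabs of duration $\sigma_j=4^{-j}B^{-2}$, rounded to even rows on the lattice. These stages take total time at most $\eta T/4$. Stage $0$ divides the remaining time into $m_0$ slabs of duration comparable to $\sigma_0=B^{-2}$. There are at most $2\varepsilon T$ slabs in all.

Choose a random polygon as follows:

- It starts uniformly on the starting points of $G$, and ends uniformly on $U$.
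- At the end of each stage $j\ge1$, it is uniform on $[-m_j\sqrt{\sigma_j},\,m_j\sqrt{\sigma_j}]$.
- These positions are independent and are joined linearly.
- The end of each slab of stage $j$, except the very last slab, then receives an independent uniform displacement in $[0,\sqrt{\sigma_j}]$.

In stage $j$, each slab has displacement at most $C\sqrt{\sigma_j}$. On the lattice it can be traversed, because $n_0$ is large.

Each slab of stage $j$ starts in any given interval of length $\sqrt{\sigma_j}$ with probability at most $C/m_j$. It suffices to check this at the two ends of the stage, where it is immediate except at the very first point. There, either $m_{j_*}\le3$, or such an interval contains a bounded number of the $k_*+1\ge m_{j_*}$ starting sites.

Jensen's inequality gives $\Theta\ge\sum_{\text{slabs}}(\Xi-C)$. Here $\Xi$ is the average over the polygon of $\log\tilde Z$ for the slab, with $\tilde Z$ as in (8). The variables $\Xi$ are independent.

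For a slab of stage $j$, group the polygons by the interval of length $C\sqrt{\sigma_j}$ in which the slab starts. The groups have probabilities $\pi_l\le C/m_j$, and groups of the same parity use disjoint noise. Let $p=(M+1)/\varepsilon$. Cauchy–Schwarz, Jensen's inequality and (8) give

$$\mathbb Ee^{-pT\Xi}\le\prod_l\big(\sup\mathbb E\tilde Z^{-2pT\pi_l}\big)^{1/2}\le C^{pT}.$$

To justify the use of (8), note that the exponent $r=2pT\pi_l$ is at most $Cp(j+1)^2/\varepsilon$. So $r\sqrt{\sigma_j}$ is small for all $j$ once $B$ is large. On the lattice $j\le C\log(1/\beta)$, so also $r\le c/\beta$ for small $\beta$.

Multiplying over the slabs gives $\mathbb Ee^{-pT\Theta}\le e^{Cp\varepsilon T^2}$. Markov's inequality completes the proof. ∎

### B.5) Proof of Proposition 5

The blocks of an admissible $S$ have total length at most $\varepsilon T^2B^{-16/5}$. This is negligible compared with $\eta T\cdot\varepsilon T/B=\varepsilon^2T^2B^{-3}$. So for each admissible pair we can fix $s$ and $U$ as in Lemma 9, with $\{-s\}\times U$ a union of vertices outside $S$. Fix $s'$ and $U'$ at the other end in the same way.

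Apply Lemma 6, and apply Lemma 9 to all admissible pairs. Outside an event of probability $e^{-MT^2}$, the composition rule, Jensen's inequality and Lemma 8 give

$$G\ge\Theta+\Theta'+\log\hat Y_S-C\varepsilon T\ge\log\hat Y_S-C'\varepsilon T$$

for some admissible pair. Sum over the at most $e^{\varepsilon T^2}$ pairs and use Lemma 7. ∎

## C) Details in deriving Theorem 1

Fix $z<0$. Take $y_0=|z|+2$, and take $M$ large in terms of $z$. Constants may now depend on $z$.

We first relate $Y$ to a point-to-point propagator, in either model. Consider the polymer from $(-\sigma,0)$ to $(T+\sigma',0)$, where $\sigma,\sigma'\ge1$ are $o(T)$. Let $\bar Z$ be the conditional mean of its propagator given the noise in $(0,T]$.

Then $\bar Z\le CY+Y''$, where $Y''$ comes from paths outside $[-\eta T,\eta T]$ at time $0$ or $T$. Its mean is at most $Ce^{-c\eta^2T^2/(\sigma+\sigma')}$, which decays faster than any exponential in $T$. For fixed $y$, FKG gives

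$$\mathbb P(\bar Z\le Ce^{yT})\ge\tfrac12\,\mathbb P(Y\le e^{yT}).\tag{12}$$

By Markov's inequality, the propagator itself is at most $2\bar Z$ with conditional probability at least $1/2$.

### C.1) Upper bound

Let model 1 be the lattice polymer of length $n$. Take $T=\lfloor n/(N(1+8\eta))\rfloor$ and $L,L'=4\eta T+O(1)$. In the continuum, (12) and (1) bound the lower tail of $Y$ from above. Proposition 5 then gives, for each $y\in[z,1]$,

$$\limsup t^{-2}\log\mathbb P\big(G+\tfrac t{12}\le yt\big)\le-\Phi_-(y)+C\varepsilon.\tag{13}$$

Let $\bar\omega_k$ be the average of the $d_k$ accessible weights in row $k$, and put

$$A=\beta\sum_{k:\,d_k\le k_*+1}\bar\omega_k.$$

This variable is independent of $G$. Run independent Pólya urn paths for $k_*$ steps from both endpoints. Such a path is uniformly distributed on each row (see [18]). Keep only the polymer paths that begin and end with these two, take logarithms, and average. This gives

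$$H_n\ge A+G+\tfrac t{12}-o(t),$$

with a deterministic error. All terms of (2) are nonnegative, so $\mathbb Ee^{-ptA}\le e^{t^2\psi_n(p)}$. Chernoff's bound gives

$$\limsup t^{-2}\log\mathbb P(A\le-at)\le-\psi^*(a).\tag{14}$$

Split according to whether $-A/t$ is negative, exceeds $|z|$, or lies in one of finitely many subintervals of $[0,|z|]$ of length at most $\varepsilon$. By independence, (13) and (14) bound the upper limit in Theorem 1 by $-\Phi_\psi(z)+C\varepsilon$. Let $\varepsilon\to0$.

### C.2) Lower bound

Now let model 2 be the lattice. Call row $k$ a *corner row* if $d_k\le\sqrt\beta\,t+1$. Write $n/N=\sigma+T+\sigma'$, with $\sigma=\lceil\sqrt\beta\,t/N\rceil+1$ and $\sigma\le\sigma'<\sigma+1$. The corner rows then lie outside $[0,T]$.

Fix $a\in[0,|z|]$ with $\psi^*(a)<\infty$. By (1), Proposition 5 and (12),

$$\liminf t^{-2}\log\mathbb P\big(\log\bar Z+\tfrac t{12}\le(z+a-2\varepsilon)t\big)\ge-\Phi_-(z+a)-C\varepsilon.\tag{15}$$

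The partition function $Z_n$ equals the propagator times the weight of the first site, times a deterministic factor of order $\sqrt t$. Taking $a=0$, applying Markov's inequality conditionally, and letting $\varepsilon\to0$ proves the first inequality of Theorem 1.

Assume now that the left tail is regular and that $a>\varepsilon$. Put $a'=a-\varepsilon$, and let $\tilde\psi_n$ be the sum (2) restricted to the corner rows. In the other rows $p\beta t/d_k\le p\sqrt\beta$, so they contribute at most

$$Cp^2\beta^2\log\frac n{\sqrt\beta\,t}\le Cp^2\beta^2\log\frac1\beta\longrightarrow0.$$

Hence $\tilde\psi_n\to\psi$. It follows that

$$\limsup\tilde\psi_n^*(a')\le\psi^*(a).$$

Indeed, $\psi(P)\ge aP-\psi^*(a)>a'P$ for a large fixed $P$. By convexity, the values $p\ge P$ eventually do not contribute to the supremum. On $[0,P]$, use monotonicity and convergence on a finite grid.

By convex duality, there are $x_k\ge0$, indexed by the corner rows, such that

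$$\beta\sum_kx_k=a't,\qquad\sum_kd_kI(x_k)=t^2\tilde\psi_n^*(a').$$

Let $E$ be the event that, for every corner row $k$, all its accessible weights are at most $-x_k$. Regularity gives $-\log\mathbb P(\omega\le-x)\le(1+\varepsilon)I(x)+C_\varepsilon$ for all $x\ge0$. The corner rows contain $o(t^2)$ sites, so

$$\liminf t^{-2}\log\mathbb P(E)\ge-(1+\varepsilon)\psi^*(a).\tag{16}$$

The event $E$ is independent of $\bar Z$. Given $E$ and the noise in $(0,T]$, the mean of $Z_n$ is at most $C\sqrt t\,e^{-a't}\bar Z$. So on $E$ and the event in (15), we have $H_n\le zt$ with conditional probability at least $1/2$.

Combining (15) and (16), and letting $\varepsilon\to0$, gives

$$\liminf t^{-2}\log\mathbb P(H_n\le zt)\ge-\Phi_-(z+a)-\psi^*(a).$$

Optimizing over $a$ completes the proof of Theorem 1. ∎
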